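# A Capacity Law for the Small-Noise Transients of Output-Feedback Adaptive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop reference models were introduced to improve the transients of adaptive systems. This paper determines how small the transient can be when the output is measured in white noise of intensity $\sigma^2$, the horizon is finite, the reference is given in advance and the input is unconstrained. The plants form a bounded single-input single-output class with uniformly Lipschitz output dynamics, bounded relative degree, and high frequency gain bounded away from zero. The least worst-case squared $\mathcal L_2$ tracking error is bounded above and below in terms of a Shannon capacity $\mathcal C$ of the ideal inputs of the class. If there are infinitely many ideal inputs, the optimum is $2\sigma^2\mathcal C$ to leading order as $\sigma\to0$. A closed-loop reference model design attains it without knowing the order, the relative degree or the sign of the gain.

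## I. Introduction

A *Closed-loop Reference Model* (CRM) receives the model following error through a Luenberger gain. Gibson, Annaswamy and Lavretsky [1] developed CRM adaptive control for minimum phase plants with output feedback, known relative degree and known sign of the high frequency gain. They gave $\mathcal L_2$ error bounds and left open the trade-off between transients and learning. Further CRM designs and bounds appear in [2], [3]. These results concern particular controllers and do not say how far they are from the best one.

With exact measurements, transients can be made arbitrarily good for large classes of plants [4], [5]. Sensor noise is what makes the optimum nontrivial. For finitely parameterized stochastic models there are logarithm laws over long horizons [7], [8], as well as lower bounds and minimax rates [9]–[12]. Zames [6] argued for a general theory in which adaptive performance is governed by the complexity of the uncertainty.

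This paper proves a law of that kind for the transient. Let $J^*$ be the least worst-case expected squared $\mathcal L_2$ tracking error on a finite interval, over all causal controllers with unconstrained input. Under Assumptions 1–3 below, and provided that the class has infinitely many ideal inputs,

$$J^*\approx 2\sigma^2\mathcal C\qquad(\sigma\to0),\tag{1}$$

in the precise sense of Corollary 5. Here $\mathcal C$ is the capacity of an open-loop Gaussian channel whose signals are the filtered inputs that would give perfect tracking. The plants may be nonlinear, time varying or infinite dimensional. The law has three parts.

1. Each nat learned about the plant costs at least $2\sigma^2$ of squared error, and good worst-case tracking forces about $\mathcal C$ nats to be learned (Theorem 1).
2. A CRM controller pays no more than this to leading order, even if the relative degree and the sign of the gain are unknown (Theorem 4).
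3. If the gain and relative degree are known and the ideal inputs form an infinite, relatively compact subset of $\mathcal L_2$, the optimum is attained while the input converges to the ideal input (Theorem 3).

For linear plants with $n$ poles and $m$ zeros, all uncertain along with the gain, which start at rest and follow a nonzero reference, (1) becomes $J^*\sim2(n+m+1)\sigma^2\log(1/\sigma)$.

The closest earlier work concerns filtering. Duncan [13] and Kadota, Zakai and Ziv [14] related causal estimation error to mutual information, and No and Weissman [15] identified minimax filtering regret with a capacity. This essentially covers a known plant with an unknown additive signal. In adaptive control the unknown plant also acts on the input, so the experiment depends on the controller. The contribution here is to show that this dependence does not affect the leading term.

Sections II and III give the notation and the problem, and Section IV proves the lower bound. Sections V and VI treat known and unknown high frequency gain. Section VII concludes.

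## II. Notation

The horizon is $T<\infty$. The $\mathcal L_2[0,t]$ norm is $\|x\|_t$, and $\|x\|=\|x\|_T$. For a stopping time $\tau$, let $[\![x]\!]_\tau=(\mathbb E\|x\|_\tau^2)^{1/2}$, and let $[\![x]\!]=[\![x]\!]_T$. Transfer functions act with zero initial conditions. The process $w$ is a standard Brownian motion, $I$ is mutual information, $D$ is relative entropy, and logarithms are natural. The symbol $\sim$ means that the ratio tends to one.

**Definition 1.** For $\xi\in\mathcal L_2[0,T]$, let $\mathbb P_\xi$ be the law of the process $E$ with $dE=\xi\,dt+\sigma\,dw$. For a random $\xi$ independent of $w$, put $I_\sigma(\xi)=I(\xi;E)$. The *capacity* $C_\sigma(\Xi)$ of a set $\Xi$ is the supremum of $I_\sigma(\xi)$ over finitely supported distributions on $\Xi$.

The following standard facts are used.

- **(F1)** Let $dE=x\,dt+\sigma\,dw$, where $x$ is a causal function of $E$ and of a message $\theta$ independent of $w$, with $[\![x]\!]<\infty$. Then $2\sigma^2I(\theta;E)\le[\![x-\hat x]\!]^2$ for every causal function $\hat x$ of $E$ [13], [14].
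- **(F2)** $I_\sigma$ is concave in $\sigma^{-2}$ [16]. Hence $I_\sigma\le(1+\gamma)I_{\sigma\sqrt{1+\gamma}}$ for $\gamma>0$.
- **(F3)** On a finite set $\Xi$ there is a distribution $\pi$ such that $D(\mathbb P_{\xi_0}\|\sum_\xi\pi(\xi)\mathbb P_\xi)\le C_\sigma(\Xi)$ for all $\xi_0\in\Xi$ [17].
- **(F4)** A linear contraction of $\mathcal L_2[0,T]$ does not increase capacity, by data processing.
- **(F5)** If $K$ balls of radius $\delta$ cover $\Xi$, then $C_\sigma(\Xi)\le\log K+\delta^2/(2\sigma^2)$. If $\Xi$ contains $K$ points at mutual distance at least $\delta$, then Fano's inequality gives $C_\sigma(\Xi)\ge(1-Ke^{-\delta^2/8\sigma^2})\log K-\log2$.

## III. The Control Problem

Fix $a\ge0$ and put $F_\nu(s)=(s+a)^{-\nu}$. The plant is an unknown member $\theta$ of a known class $\Theta$:

$$y(t)=k_\theta(F_{n^*_\theta}u)(t)+y_{0,\theta}+\int_0^tf_\theta[y](t')\,dt',\qquad dY=y\,dt+\sigma\,dw.\tag{2}$$

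Only $Y$ is measured. The relative degree is $n^*_\theta$, the high frequency gain is $k_\theta$, and $f_\theta$ is an operator on $\mathcal L_2[0,T]$.

**Assumption 1.** $1\le n^*_\theta\le\bar n$ and $0<k_-\le|k_\theta|\le k_+$.

**Assumption 2.** For some $L>0$, $\|f_\theta[y]-f_\theta[y']\|_t\le L\|y-y'\|_t$ for all $\theta,t,y,y'$.

**Assumption 3.** $|y_{0,\theta}|+\|f_\theta[0]\|$ is bounded on $\Theta$.

The plant $P(s)y=k_pZ(s)u$ of [1], with $P$ and $Z$ monic, takes this form after division by $(s+a)^{n^*}Z$. The operator $f_\theta$ is then the proper transfer function $s\big(1-P/((s+a)^{n^*}Z)\big)$ plus a signal due to the initial state. For minimum phase plants and $a>0$, $L$ does not depend on $T$. Globally Lipschitz, time-varying functions of present and delayed outputs may also be added to the state equations.

The desired output $y_m^o$ is a given continuous signal, such as the output $W_m(s)r$ of an open-loop reference model. The tracking error is $e=y-y_m^o$. A *controller* is a causal measurable rule from $Y$ to $u$ such that, for each $\theta$, the loop has an adapted solution on $[0,T]$ with $u\in\mathcal L_2$ almost surely. The quantity of interest is

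$$J^*=\inf_{\text{controllers}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\|e\|^2.$$

The *ideal filtered input* is the value that $F_{n^*_\theta}u$ would need for $e=0$:

$$v^*_\theta(t)=\frac1{k_\theta}\Big(y_m^o(t)-y_{0,\theta}-\int_0^tf_\theta[y_m^o]\Big).$$

These signals are continuous. By the Arzelà–Ascoli theorem they form a relatively compact set.

**Definition 2.** Fix $\epsilon\in(0,\frac12)$. Partition $\Theta$ into nonempty cells

$$\Theta_i=\{\theta:\ n^*_\theta=\nu_i,\ 1\le k_\theta/\kappa_i<1+\epsilon\},\qquad i=1,\dots,N,$$

where each $\kappa_i$ has the form $\pm k_-(1+\epsilon)^j$ with $j\ge0$ an integer. Define

$$\mathcal C=\max_i\,C_\sigma\big(\{\kappa_iv^*_\theta:\theta\in\Theta_i\}\big),\qquad \ell=\frac L\epsilon,\qquad B=\frac{\ell T}4,\qquad S(s)=\frac s{s+\ell}.$$

Neither $B$ nor $N\le2\bar n\big(1+\log(k_+/k_-)/\log(1+\epsilon)\big)$ depends on $\sigma$. If $k_-=k_+$, then $\mathcal C$ does not depend on $\epsilon$.

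For $\theta\in\Theta_i$, equation (2) gives

$$e=\kappa_i(F_{\nu_i}u-v^*_\theta)+h,\qquad h=\Big(1-\frac{\kappa_i}{k_\theta}\Big)e+\frac{\kappa_i}{k_\theta}\,\frac1s\big(f_\theta[y]-f_\theta[y_m^o]\big).\tag{3}$$

The $\mathcal L_2$ gains of $S$ and $S/s$ are at most $1$ and $1/\ell$, and $1-S$ has impulse response $\ell e^{-\ell t}$. Therefore

$$\|Sh\|_t\le2\epsilon\|e\|_t,\qquad[\![(1-S)\dot w]\!]^2\le\ell T/2=2B.\tag{4}$$

## IV. Transients and Learning

**Theorem 1.** Let Assumptions 1–3 hold, and let $\theta$ have a finitely supported distribution on one cell $\Theta_i$. For any controller with finite average cost $\bar J=\mathbb E\|e\|^2$,

$$\frac{I_\sigma(\kappa_iv^*_\theta)}{1+2\epsilon}-2\epsilon\,\frac{\bar J}{2\sigma^2}-B\ \le\ I(\theta;Y)\ \le\ \frac{\bar J}{2\sigma^2}.\tag{5}$$

Consequently

$$\frac{J^*}{2\sigma^2}\ge\frac{\mathcal C}{(1+2\epsilon)^2}-B.\tag{6}$$

*Proof.* The right inequality in (5) is (F1) with $\hat x=y_m^o$.

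For the left inequality, put $\gamma=2\epsilon$ and introduce a fictitious measurement of the mismatch,

$$dY'=h\,dt+\sigma\sqrt\gamma\,dw',$$

where $w'$ is a Brownian motion independent of the loop. The controller does not see $Y'$. By (3),

$$dY'-dY+(y_m^o+\kappa_iF_{\nu_i}u)\,dt=\kappa_iv^*_\theta\,dt+\sigma(\sqrt\gamma\,dw'-dw).$$

The left side is a function of $(Y,Y')$. The right side is the channel of Definition 1 with noise level $\sigma\sqrt{1+\gamma}$. Data processing and (F2) give

$$\frac{I_\sigma(\kappa_iv^*_\theta)}{1+\gamma}\le I(\theta;Y,Y')=I(\theta;Y)+I(\theta;Y'\mid Y).$$

Given $Y$, the signal $h$ is a function of $\theta$, and $w'$ is still an independent Brownian motion. Apply (F1) conditionally on $Y$, with the estimate $(1-S)\dot Y'$. Its error is $Sh-\sigma\sqrt\gamma(1-S)\dot w'$, and the two terms are independent. By (4),

$$I(\theta;Y'\mid Y)\le\frac{\gamma^2\bar J+2\gamma\sigma^2B}{2\gamma\sigma^2}=\gamma\frac{\bar J}{2\sigma^2}+B.$$

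This proves (5). The worst-case cost is at least $\bar J$, so (6) follows by taking the supremum over distributions and cells. ∎

**Remark 1.** The right side of (5) says that learning costs transient error. The left side says that feedback cannot replace learning. If $\bar J$ is of order $\sigma^2I_\sigma$, $\epsilon$ is small and $I_\sigma\gg B$, then the controller acquires nearly as much information as a direct noisy measurement of the ideal filtered input would give. No excitation condition is involved.

## V. CRM with Known High Frequency Gain

### A. Error model

The construction in this subsection applies to any cell and is used again in Section VI. The CRM is

$$y_m=y_m^o+g,\qquad dg=\ell\,(dY-y_m\,dt),\qquad g(0)=0.\tag{7}$$

It has the form $y_m=W_mr+W_\ell(y-y_m)$ used in [1], with $W_\ell=\ell/s$ and the measurement in place of $y$. Define the filtered inputs and augmented errors

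$$\zeta_\nu=SF_\nu u,\qquad dE_i=dY-(y_m+\kappa_i\zeta_{\nu_i})\,dt.$$

For $\theta\in\Theta_i$, put $\xi_\theta=-\kappa_iSv^*_\theta$ and $\rho=Sh-\sigma(1-S)\dot w$. Since $g=(1-S)(e+\sigma\dot w)$, applying $S$ to (3) gives

$$e=g+\kappa_i\zeta_{\nu_i}+\xi_\theta+\rho,\qquad dE_i=(\xi_\theta+\rho)\,dt+\sigma\,dw.\tag{8}$$

Thus $E_i$ is the output of an open-loop channel, perturbed by a signal $\rho$ that depends on the loop.

Fix $\delta>0$ and a finite $\delta$-net $\Xi_i$ contained in $\{\xi_\theta:\theta\in\Theta_i\}$. By (F4), $C_\sigma(\Xi_i)\le\mathcal C$. Let $\pi_i$ be the distribution in (F3). The adaptive law and the predicted error are

$$\hat\xi_i(t)=\frac{\sum_{\xi\in\Xi_i}\xi(t)\,\omega_\xi(t)}{\sum_{\xi\in\Xi_i}\omega_\xi(t)},\qquad\omega_\xi(t)=\pi_i(\xi)\exp\Big(\frac1{\sigma^2}\int_0^t\xi\,dE_i-\frac{\|\xi\|_t^2}{2\sigma^2}\Big),\tag{9}$$

$$\hat e_i=g+\kappa_i\zeta_{\nu_i}+\hat\xi_i.$$

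The estimate $\hat\xi_i$ is bounded and continuous. The next lemma shows that this nonlinear filter does not amplify $\rho$.

**Lemma 2.** Let $\theta\in\Theta_i$, and apply any adapted input up to a stopping time $\tau\le T$ with $[\![e]\!]_\tau<\infty$. Then

$$[\![\hat e_i-e]\!]_\tau\le\sigma\sqrt{2\mathcal C}+\sigma\sqrt{2B}+\delta+2\epsilon[\![e]\!]_\tau.\tag{10}$$

*Proof.* Choose $\xi_0\in\Xi_i$ within $\delta$ of $\xi_\theta$. For an adapted process $x$ with $[\![x]\!]<\infty$, define

$$\Psi(x)=2\sigma^2\,\mathbb E\log\sum_\xi\pi_i(\xi)\exp\Big(\frac1{\sigma^2}\int_0^T(\xi-\xi_0)(x\,dt+\sigma\,dw)-\frac{\|\xi-\xi_0\|^2}{2\sigma^2}\Big).$$

The exponents are affine in $x$, so $\Psi$ is convex. By (F3), $\Psi(0)\ge-2\sigma^2\mathcal C$.

Let $\hat\xi^x$ be the output of (9) when $dE_i=(\xi_0+x)\,dt+\sigma\,dw$. The summands above, taken up to time $t$, are proportional to the weights $\omega_\xi(t)$. By Itô's formula the logarithm equals

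$$\frac1{\sigma^2}\int_0^T(\hat\xi^x-\xi_0)(x\,dt+\sigma\,dw)-\frac{\|\hat\xi^x-\xi_0\|^2}{2\sigma^2}.$$

Hence

$$\Psi(x)=[\![x]\!]^2-[\![\xi_0+x-\hat\xi^x]\!]^2\le[\![x]\!]^2.\tag{11}$$

For $c>0$, convexity and (11) give

$$(1+c)\Psi(0)\le c\Psi(x)+\Psi(-cx)\le c\Psi(x)+c^2[\![x]\!]^2.$$

Substituting the identity in (11),

$$[\![\xi_0+x-\hat\xi^x]\!]^2\le(1+c^{-1})\,2\sigma^2\mathcal C+(1+c)[\![x]\!]^2.$$

The infimum of the right side over $c$ is $(\sigma\sqrt{2\mathcal C}+[\![x]\!])^2$.

Now take $x=(\rho+\xi_\theta-\xi_0)1_{[0,\tau]}$. By (8) and causality, $\xi_0+x-\hat\xi^x=e-\hat e_i$ on $[0,\tau]$. By (4), $[\![x]\!]\le2\epsilon[\![e]\!]_\tau+\sigma\sqrt{2B}+\delta$. ∎

### B. Performance and control effort

Suppose that $k_\theta=k_p$ and $n^*_\theta=n^*$ are known. There is one cell, with $\kappa=k_p$, and its index is dropped. The controller uses a stable rational filter $H$ of relative degree at least $n^*$ such that

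$$\|H\|_\infty\le1+\epsilon,\qquad|1-H(j\omega)|\le K\min(1,|\omega|^{n^*+1})\tag{12}$$

for some constant $K$.

To construct it, let $H_0$ be the degree $n^*$ Taylor polynomial of $(1+s)^{2n^*}$ at zero, divided by $(1+s)^{2n^*}$. This filter has all the required properties except the norm bound. Outside a compact band of nonzero frequencies, $|H_0|\le1+\epsilon/2$. Put $H(s)=M^{-1}\sum_{l=1}^MH_0(s/b^l)$, with $b$ so large that the scaled bands are disjoint. Then $\|H\|_\infty\le1+\epsilon/2+\|H_0\|_\infty/M$, and (12) holds for large $M$.

With $H_\lambda(s)=H(s/\lambda)$, the control input is

$$u=-k_p^{-1}(SF_{n^*})^{-1}H_\lambda\,(g+\hat\xi).\tag{13}$$

The transfer function in (13) is proper.

**Theorem 3.** Let Assumptions 1–3 hold with $k_p$ and $n^*$ known. Suppose that $v^*_\theta=F_{n^*}u^*_\theta$, where $\{u^*_\theta\}$ is an infinite, relatively compact subset of $\mathcal L_2[0,T]$. Then $\epsilon,\delta,\lambda$ can be chosen as functions of $\sigma$ so that the controller (7), (9), (13) satisfies

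$$\sup_\theta\mathbb E_\theta\|e\|^2\sim J^*\sim2\sigma^2\mathcal C,\qquad\sup_\theta\mathbb E_\theta\|u-u^*_\theta\|^2\to0\qquad(\sigma\to0).$$

*Proof.* The estimate $\hat\xi$ is a globally Lipschitz function of the exponents in (9). The loop is therefore a causal Lipschitz integral equation with additive noise, and it has a unique solution with finite second moments.

Put $\Delta=\sigma\sqrt{2\mathcal C}$. By (F5), compactness gives $\Delta\to0$, and the presence of infinitely many signals gives $\Delta/\sigma\to\infty$. Fix small $\epsilon,\epsilon'>0$, and set $\delta=\sigma$ and $\lambda^{n^*}=\epsilon'/\Delta$, so that $\lambda\to\infty$. All limits below are uniform in $\theta$.

Let $d=\hat e-e=\hat\xi-\xi_\theta-\rho$. Lemma 2 gives $[\![d]\!]\le(1+o(1))\Delta+2\epsilon[\![e]\!]$. Since $g+\rho=(1-S)e+Sh$, equations (8) and (13) give

$$e=(1-H_\lambda)\big(\xi_\theta+(1-S)e+Sh\big)-H_\lambda d.\tag{14}$$

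By (12), both $|1-H_\lambda|$ and $\lambda^{n^*}|(1-H_\lambda)SF_{n^*}|$ are at most $K\min(1,|\omega|/\lambda)$ on the imaginary axis. Plancherel's theorem and compactness of $\{u^*_\theta\}$ yield

$$\|(1-H_\lambda)u^*_\theta\|\to0,\qquad\|(1-H_\lambda)\xi_\theta\|=o(\lambda^{-n^*})=o(\Delta).$$

Also $\|(1-H_\lambda)(1-S)\|_\infty\le K\ell/\lambda\to0$. Taking norms in (14),

$$[\![e]\!]\le(1+\epsilon+o(1))\Delta+\big(2\epsilon(3+2\epsilon)+o(1)\big)[\![e]\!].$$

Thus $\limsup[\![e]\!]/\Delta\le1+O(\epsilon)$.

For the input, (13) can be written as

$$u-u^*_\theta=-(1-H_\lambda)u^*_\theta-k_p^{-1}(SF_{n^*})^{-1}H_\lambda\big((1-S)e+Sh+d\big).$$

The last operator has norm $O(\lambda^{n^*})$ on $\mathcal L_2[0,T]$. Hence $\limsup[\![u-u^*_\theta]\!]\le K'\epsilon'$, where $K'$ does not depend on $\epsilon'$. Choose $\epsilon'=\epsilon/K'$, and then let $\epsilon\to0$ sufficiently slowly with $\sigma$. The matching lower bound is (6). ∎

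The hypothesis holds for any compact family of linear plants of fixed order, with the given $k_p$ and $n^*$, that start at rest and have infinitely many distinct ideal inputs $u^*_\theta=W_\theta^{-1}W_mr$. Here $W_\theta$ is the plant transfer function, $W_m$ has relative degree $n^*$, and $r\in\mathcal L_2$.

## VI. CRM with Unknown High Frequency Gain and Unknown $n^*$

### A. Controller structure

The CRM (7) and all $N$ predictors (9) now run together. They are combined by exponential weights, as in aggregating algorithms [18], using the square roots of their likelihoods:

$$p_i(t)\propto\exp\Big(\frac1{2\sigma^2}\int_0^t\hat e_i\,(dY-y_m^o\,dt)-\frac{\|\hat e_i\|_t^2}{4\sigma^2}\Big),\qquad\sum_ip_i=1.\tag{15}$$

Put

$$\bar e=\sum_ip_i\hat e_i,\qquad\mu=\Big(\sum_ip_i\hat e_i^2\Big)^{1/2},\qquad\phi_i=g+\hat\xi_i.$$

The averaged gain can vanish, so it may be impossible to solve $\bar e=0$ for the input. The controller instead keeps $\bar e$ small relative to $\mu$, an idea related to the information ratio of [19].

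Take $\delta<1$ and $k_0=\delta^2k_-/(4\sqrt{\bar n})$. The controller works in stages $[t_l,t_{l+1})$, with $t_1=0$. At time $t_l$ it proceeds as follows.

*1) Relative degree.* Let $\nu$ be the smallest integer with $\sum_{\nu_i=\nu}p_i(t_l)\ge\delta^2/\bar n$. For this $\nu$, define the functions of time

$$p_<=\sum_{\nu_i<\nu}p_i,\qquad\bar k=\sum_{\nu_i=\nu}p_i\kappa_i,\qquad b=\sum_{\nu_i=\nu}p_i\phi_i+\sum_{\nu_i>\nu}p_i\hat e_i,$$

$$G(c,t)=|\bar kc+b|-\delta\Big(\sum_{\nu_i=\nu}p_i(\kappa_ic+\phi_i)^2\Big)^{1/2}.$$

Note that $p_<(t_l)\le\delta^2-\delta^2/\bar n$.

*2) Target.* Using the values at $t_l$, set

$$c_l=\begin{cases}-b/\bar k,&|\bar k|\ge k_0,\\[2pt]\max\big\{|b|/k_0,\ 2\max_{\nu_i=\nu}|\phi_i|/k_-\big\},&|\bar k|<k_0.\end{cases}$$

Then $G(c_l,t_l)\le0$. In the second case this follows from $|\bar kc_l+b|\le2k_0c_l$ and $|\kappa_ic_l+\phi_i|\ge k_-c_l/2$.

*3) Input.* Let $\Pi$ be the Taylor polynomial of $\zeta_\nu$ at $t_l$ of degree $\nu-1$, which is available from the filter states. Let $\chi$ be a smooth cutoff equal to one near $0$ and to zero on $[1,\infty)$. Apply the input $u=(SF_\nu)^{-1}\zeta_\nu$ that continues $\zeta_\nu$ as

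$$\zeta_\nu(t)=c_l+\chi\big(2^j(t-t_l)\big)\big(\Pi(t)-c_l\big),$$

where $j\ge0$ is the first integer with $\int_{t_l}^\infty(\zeta_\nu-c_l)^2\le\delta^22^{-l}$. The derivatives through order $\nu-1$ match at $t_l$, so $u$ is piecewise continuous.

*4) End of the stage.* The time $t_{l+1}$ is the first time at which $G(c_l,t)=\delta$ or $p_<(t)=\delta^2$. By continuity, $t_{l+1}>t_l$.

### B. Existence and performance

**Theorem 4.** Let Assumptions 1–3 hold. For all sufficiently small $\delta$ and every $\theta\in\Theta$, the controller above almost surely has finitely many stages on $[0,T]$. Its worst-case cost $J_\delta$ satisfies

$$\frac{J^*}{2\sigma^2}\le\limsup_{\delta\to0}\frac{J_\delta}{2\sigma^2}\le\left(\frac{\sqrt{\mathcal C}+\sqrt B+\sqrt{2\log N}}{1-2\epsilon}\right)^2.\tag{16}$$

*Proof.* The loop is defined stage by stage up to $\tau=T\wedge\lim_lt_l$. Steps 1–3 bound the error up to $\tau$, and Step 4 shows that the stages do not accumulate. Let $\Theta_{i_0}$ be the cell of the true plant.

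*Step 1: the averaged prediction is small.* During stage $l$,

$$\bar e=\sum_{\nu_i<\nu}p_i\hat e_i+(\bar k\zeta_\nu+b).$$

By the Cauchy–Schwarz inequality, the first term has modulus at most $\sqrt{p_<}\,\mu\le\delta\mu$. The function $G$ is $2k_+$-Lipschitz in $c$, and $\kappa_i\zeta_\nu+\phi_i=\hat e_i$ when $\nu_i=\nu$. Hence

$$|\bar k\zeta_\nu+b|\le\delta\mu+G(\zeta_\nu,t)\le\delta\mu+\delta+2k_+|\zeta_\nu-c_l|.$$

Summing over the stages, for every $t<\tau$,

$$\|\bar e\|_t\le2\delta\|\mu\|_t+\delta(\sqrt T+2k_+).\tag{17}$$

*Step 2: the averaged prediction is accurate.* Put $d_i=\hat e_i-e$, $\bar d=\bar e-e$ and $V=\sum_ip_id_i^2$, so that $V\ge\bar d^{\,2}$. Removing a common factor from (15) gives $p_i=\Lambda_i/\sum_{i'}\Lambda_{i'}$, where

$$\Lambda_i(t)=\exp\Big(\frac1{2\sigma}\int_0^td_i\,dw-\frac{\|d_i\|_t^2}{4\sigma^2}\Big).\tag{18}$$

By Itô's formula,

$$d\log\sum_i\Lambda_i=\frac{\bar d}{2\sigma}\,dw-\frac{\bar d^{\,2}+V}{8\sigma^2}\,dt.$$

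Let $\tau_j$ be the minimum of $t_j$, $T$, and the first time at which $\|e\|_t^2+\sum_i\|d_i\|_t^2=j$. Then $\tau_j\uparrow\tau$. Since $\sum_i\Lambda_i(0)=N$ and $\sum_i\Lambda_i\ge\Lambda_{i_0}$, taking expectations of logarithms at $\tau_j$ gives

$$\mathbb E\int_0^{\tau_j}(\bar d^{\,2}+V)\,dt\le2[\![d_{i_0}]\!]_{\tau_j}^2+8\sigma^2\log N.$$

With $A_j=[\![d_{i_0}]\!]_{\tau_j}+2\sigma\sqrt{\log N}$, it follows that

$$[\![\bar d]\!]_{\tau_j}\le A_j,\qquad[\![\sqrt V]\!]_{\tau_j}\le\sqrt2A_j.\tag{19}$$

*Step 3: the tracking error.* We have $e=\bar e-\bar d$ and $\mu\le|e|+\sqrt V$. By (17) and (19),

$$(1-2\delta)[\![e]\!]_{\tau_j}\le(1+3\delta)A_j+\delta(\sqrt T+2k_+).$$

Lemma 2 gives

$$A_j\le\sigma\sqrt2\big(\sqrt{\mathcal C}+\sqrt B+\sqrt{2\log N}\big)+\delta+2\epsilon[\![e]\!]_{\tau_j}.$$

Take $\delta$ so small that $2\delta+2\epsilon(1+3\delta)<1$. These inequalities then bound $[\![e]\!]_{\tau_j}$ and $A_j$ uniformly in $j$ and $\theta$. By monotone convergence the same bounds hold at $\tau$. As $\delta\to0$, the bound on $[\![e]\!]_\tau^2/(2\sigma^2)$ tends to the right side of (16).

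*Step 4: finitely many stages.* By Step 3, $e$ and $d_{i_0}$ lie in $\mathcal L_2[0,\tau)$ almost surely. Each $\Lambda_i$ has a finite limit at $\tau$. The limit is positive if $\|d_i\|_\tau<\infty$, because the stochastic integral in (18) then converges. It is zero otherwise, by the strong law for continuous local martingales. The limit of $\Lambda_{i_0}$ is positive, so all the $p_i$ converge.

Suppose that infinitely many stages end by time $T$. Some $\nu$ is then selected infinitely often, so some $i$ with $\nu_i=\nu$ has $\lim p_i>0$. For this $i$, both $d_i$ and $\hat e_i=d_i+e$ lie in $\mathcal L_2[0,\tau)$. By (7), $g$ has a limit at $\tau$, and $\hat\xi_i$ is bounded. Therefore $\zeta_\nu\in\mathcal L_2[0,\tau)$.

It follows that $\zeta_{\nu'}=F_{\nu'-\nu}\zeta_\nu$ has a limit at $\tau$ for each $\nu'>\nu$. For every $i$ with $\nu_i\ge\nu$, the drift of $E_i$ is square integrable. The exponents in (9), and hence $\phi_i$, therefore converge.

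Thus all the quantities that define $G$ and $p_<$ for this $\nu$ converge at $\tau$, and the targets $c_l$ of the stages that use $\nu$ are bounded. Along these stages,

$$G(c_l,t_{l+1})-G(c_l,t_l)\to0,\qquad p_<(t_{l+1})-p_<(t_l)\to0.$$

A stage ends only when the first difference is at least $\delta$ or the second is at least $\delta^2/\bar n$. This is a contradiction. Hence there are finitely many stages, $\tau=T$, and $u$ is piecewise continuous on $[0,T]$. ∎

### C. The optimal transient

Bounds (6) and (16) hold for every $\sigma$ and $T$. They meet when the capacity is large.

**Corollary 5.** Let Assumptions 1–3 hold, and let $\mathcal V=\{v^*_\theta:\theta\in\Theta\}$ be infinite. Then

$$\lim_{\epsilon\to0}\ \limsup_{\sigma\to0}\ \Big|\frac{J^*}{2\sigma^2\mathcal C}-1\Big|=0.$$

If $k_-=k_+$, then $J^*\sim2\sigma^2\mathcal C$. For any $k_-$ and $k_+$, if $\mathcal V$ has box-counting dimension $d\in(0,\infty)$ in $\mathcal L_2$, then

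$$J^*\sim2d\,\sigma^2\log(1/\sigma).\tag{20}$$

*Proof.* Fix $\epsilon$. Some cell has infinitely many ideal filtered inputs, so $\mathcal C\to\infty$ by (F5), while $B$ and $N$ stay fixed. The first two claims follow from (6) and (16).

For the last claim, a cover of $\mathcal V$ at radius $\sigma$ gives $\mathcal C\le(d+o(1))\log(1/\sigma)$. A maximal subset with separation $\sigma\log(1/\sigma)$ has $\sigma^{-d+o(1)}$ points, and at least a fraction $1/N$ of them come from one cell. The second part of (F5) gives the reverse inequality. Thus $\mathcal C\sim d\log(1/\sigma)$ for each $\epsilon$. ∎

**Example 1.** Consider $P(s)y=k_pZ(s)u$ with $n$ poles and $m<n$ zeros. Let the coefficients and the initial state, in observer canonical form, range over a compact set with nonempty interior on which $k_p\ne0$.

Let $q$ be the least order of a nontrivial homogeneous linear differential equation with constant coefficients satisfied by $y_m^o$ on $(0,T)$, with $q=\infty$ if there is none. Thus $q=0$ for regulation, $q=1$ for a nonzero set point, and $q=2$ for a sinusoid. Then

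$$J^*\sim2\big(n+m+\min\{q,n+1\}\big)\,\sigma^2\log(1/\sigma).\tag{21}$$

If instead the plant is known to start at rest and $y_m^o\not\equiv0$, the dimension in (20) is $n+m+1$. Both dimensions are computed in Appendix A. For a finite union of such families, with different orders, relative degrees and signs, the largest dimension applies.

**Example 2.** Consider regulation from rest, with $y_m^o=0$, of

$$y^{(n^*)}=k_pu+\vartheta(t)\varphi(y),\qquad k_p=\pm1,$$

where $\varphi$ is globally Lipschitz and $\varphi(0)=1$. The unknown parameter $\vartheta$ is the $\beta$-fold integral, $\beta\ge1$, of a function of $\mathcal L_2$ norm at most $R$. With $\alpha=n^*+\beta$,

$$J^*\sim2\alpha\left(\frac{(2\alpha+1)R^2}{2\alpha}\right)^{\frac1{2\alpha+1}}\left(\frac{T\sigma^2}\pi\right)^{\frac{2\alpha}{2\alpha+1}}.\tag{22}$$

The computation is in Appendix B. If $\varphi\equiv1$, then $\beta=0$ is also allowed.

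**Remark 2.** The case $\beta=0$ treats the uncertainty as an arbitrary disturbance of bounded energy, and its optimum is of order $\sigma^{4n^*/(2n^*+1)}$. Comparison with (21) shows how much is gained by adapting to a parametric structure.

**Remark 3.** The distributions $\pi_i$ depend on the whole reference. In Example 1 with $q>n$ this preview is unnecessary. Use the uniform distribution on a $\sigma$-net of the parameters in each cell; the corresponding signals $\xi_\theta$ are causal functions of $y_m^o$. Lemma 2 then holds with net error $O(\sigma)$ and with $\mathcal C$ replaced by $(2n+m+1)\log(1/\sigma)+O(1)$, so Theorem 4 again gives (21).

## VII. Conclusion

For the plants (2), on a finite horizon and with infinitely many ideal inputs, the least worst-case transient in small sensor noise is $2\sigma^2$ times the capacity of those inputs, to leading order. The Luenberger gain of the CRM suppresses the plant's own response to the tracking error, and what remains is the cost of learning the ideal input. Not knowing the sign of the gain or the relative degree adds only a lower order term.

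The controllers establish what is attainable and are not computationally efficient. The input is shown to approach the ideal input only when the gain and relative degree are known. Whether the same can be achieved in the setting of Theorem 4 remains open.

## Appendix A. Dimension in Example 1

Take $a=0$, extend signals by zero to $t<0$, and let $\delta_0$ be the unit impulse. After division by $k_p$ the plant is $Qy=Zu+X\delta_0$. Here $Q=P/k_p$, and the polynomial $X$, of degree less than $n$, carries the initial state. The triple $(Q,X,Z)$ gives $2n+m+1$ smooth coordinates, and

$$v^*=\frac1{s^{n^*}Z}\big(Qy_m^o-X\delta_0\big).\tag{23}$$

This is a smooth map into $\mathcal L_2[0,T]$. The image of a compact subset of $\mathbb R^d$ under a smooth map has box-counting dimension $d$ if the differential is injective at an interior point. Variations are marked by a tilde.

*Case $q<\infty$.* On $[0,T]$, $y_m^o$ is the impulse response of a strictly proper coprime fraction $N_m/D_m$ with $\deg D_m=q$. Then $v^*$ is the impulse response of $U/(s^{n^*}ZD_m)$, where $U=QN_m-XD_m$.

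The kernel of the linear map $(Q,X)\mapsto U$ consists of the pairs $(D_m\Gamma,N_m\Gamma)$ with $\deg\Gamma\le n-q$. Its rank is therefore $n+\min\{q,n+1\}$, and $v^*$ is a smooth function of the $n+m+\min\{q,n+1\}$ coordinates $(U,Z)$.

Choose an interior point at which $Z$ is coprime to $D_m$. Perturbing the constant term of $X$ makes $U$ coprime to $Z$. If the differential vanishes on $(\tilde U,\tilde Z)$, then $Z\tilde U=U\tilde Z$ by analyticity in $t$. Since $\deg\tilde Z<m$, both variations are zero.

*Case $q=\infty$.* Choose an interior point with $Q$ and $Z$ coprime. If the differential of (23) vanishes, then

$$(Z\tilde Q-Q\tilde Z)\,y_m^o=(Z\tilde X-X\tilde Z)\,\delta_0\tag{24}$$

as distributions on $(-\infty,T)$. Restricting to $(0,T)$ and using $q=\infty$ gives $Z\tilde Q=Q\tilde Z$. Hence $\tilde Z=\tilde Q=0$, and then $\tilde X=0$. The dimension is $2n+m+1$.

*Plant at rest.* Now $X=\tilde X=0$, so the right side of (24) vanishes. A nonzero signal that vanishes for $t<0$ satisfies no nontrivial homogeneous equation with constant coefficients on $(-\infty,T)$. At a coprime point this again gives $\tilde Q=\tilde Z=0$, and the dimension is $n+m+1$.

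## Appendix B. Capacity in Example 2

Take $a=0$. In both cells the signal set is $\Xi=\{s^{-\alpha}x:\|x\|\le R\}$. This is an ellipsoid with semi-axes $Rs_j$, where $s_j\sim(T/\pi j)^\alpha$ are the singular values of $\alpha$-fold integration. Its capacity follows from the classical water-filling argument, with a conditioning step as in [20].

Any distribution with $\mathbb E\|x\|^2\le R^2$ has information at most

$$\bar C(R)=\max\Big\{\tfrac12\sum_j\log(1+z_j/\sigma^2):\ z_j\ge0,\ \sum_jz_j/s_j^2\le R^2\Big\}.$$

The maximizer is $z_j=(\eta s_j^2-\sigma^2)_+$ for some $\eta>0$. Define $M$ by $\eta\,(T/\pi M)^{2\alpha}=\sigma^2$. As $R/\sigma\to\infty$, Riemann sums give

$$R^2\sim\frac{2\alpha}{2\alpha+1}\,\eta M=\frac{2\alpha}{2\alpha+1}\,\sigma^2\Big(\frac\pi T\Big)^{2\alpha}M^{2\alpha+1},\qquad\bar C(R)\sim\alpha M.\tag{25}$$

For the lower bound, fix $c\in(0,1)$ and give the signal independent centered Gaussian coordinates with variances $cz_j$. Its information is at least $c\bar C(R)$. The variable $\|x\|^2$ has mean $cR^2$ and variance at most $2\eta R^2$, which tends to zero. So the probability $p$ that the signal lies outside $\Xi$ tends to zero.

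Condition on whether this happens. By lower semicontinuity of mutual information, $C_\sigma(\Xi)$ bounds the information of every distribution on $\Xi$. Therefore

$$c\bar C(R)\le\log2+C_\sigma(\Xi)+p\,\bar C(R/\sqrt p).$$

By (25), the last term is $O(p^{2\alpha/(2\alpha+1)})\,\bar C(R)$. Letting $\sigma\to0$ and then $c\to1$ gives $\mathcal C\sim\alpha M$. Corollary 5 now gives $J^*\sim2\alpha\sigma^2M$, which is (22).
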